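# An All-or-Nothing Threshold for Group Identification in Multivariable Mendelian Randomization with Few Genetic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Davies and Ye showed that multivariable Mendelian randomization (MVMR) can recover signal-groups, sets of exposures whose direct effects have equal magnitude, when every linear combination of the exposures is well instrumented. They left open how far this condition can be relaxed. We find the limit for a growing number $K$ of exposures whose associations with $p$ variants follow a Gaussian model with $m$ latent factors, so that the minimum instrument strength is zero. We assume well-conditioned measurement errors and a fixed number $L$ of groups with separated magnitudes and comparable, growing sizes. We also assume $m=o(\mathcal H)$, where $\mathcal H$ is the logarithm of the number of possible groupings. For factor strengths $\mu_1\ge\dots\ge\mu_m$, let

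$$\mathcal I_L=\frac12\sum_{i>L}\log\Big\{1+\frac{\mu_i^2}{K(p+\mu_i)}\Big\}.$$

If $\mathcal I_L\ge(1+\epsilon)\mathcal H$, an exhaustive search that knows $L$ and $m$ estimates the effects consistently, and it recovers the groups exactly when $m(\log\log K)^2=o(\mathcal H)$. If $\mathcal I_L\le(1-\epsilon)\mathcal H$ and the effects are drawn at random, every method is asymptotically no better than chance. Thus $L$ factors never suffice, whereas $L+1$ strong factors measured on $L+1$ variants do. At a much larger strength, exponential in $K^{2L}$, we recover the groups from $L+1$ factors in polynomial time.

## 1 Introduction

MVMR estimates the direct effects of several exposures from genetic association statistics. In omics studies the exposures are numerous, and the variants (SNPs) may act on them through a few shared pathways. Most linear combinations of the exposures are then barely instrumented.

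Wu, Davies and Ye [1] proposed to look for *signal-groups* in this situation. Their estimator, MVMR-PACS, combines a debiased loss [2] with a penalty that ties coefficients together [3]. For fixed $K$, they prove that it finds the true groups if $\mu_{\min}/\sqrt p\to\infty$ and suitable tuning and regularity conditions hold. Here $\mu_{\min}$ is the strength of the weakest combination of exposures. The sample version of this quantity is negative in their lipoprotein application, and they pose the relaxation of the condition as an open problem.

Earlier work gives parts of an answer. For one exposure, strength exceeding $\sqrt p$ is necessary [4]. Sparse effects can be identified with fewer instruments than exposures [5, 6], but those results require the associations with the $s$ causal exposures to have rank $s$. In information theory, discrete signals can be recovered from a vanishing fraction of linear measurements [7]. The closest result to our main theorem is the all-or-nothing transition of Reeves, Xu and Zadik [8] for sparse regression. It concerns binary coefficients and an exactly observed design with one common signal-to-noise ratio. Lattice reduction recovers discrete coefficients efficiently at very low noise [9–12]; in regression this is known for rational coefficients and for coefficients from a known finite set [11]. In MVMR, by contrast, the magnitudes are unknown real numbers, the design is measured with error, and the strengths can have very different orders.

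Here we determine the threshold in a Gaussian factor model with few factors and many exposures (Assumptions 1–3 in Methods). A log-determinant replaces the minimum eigenvalue. The lower bound applies to every method, including MVMR-PACS with any weights and tuning.

Two ingredients are, to our knowledge, new. The first is a change of measure that turns the errors-in-variables problem into an ordinary regression with $m$ observations. We analyze that regression by the planting argument of [13, 14]. The second is a passage to exterior products, which eliminates the unknown magnitudes and leaves one integer relation for lattice reduction to find.

## 2 Results

### 2.1 Overview of the threshold

Everything in this section is under Assumptions 1–3 with $m=o(\mathcal H)$. Let the groups have sizes $K_1,\dots,K_L$, let $s=\sum_{l=1}^LK_l$, and let $K_0=K-s$. The number of ways to assign group labels and signs is $e^{\mathcal H}$, where

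$$\mathcal H=\log\frac{2^s\,K!}{K_0!\,K_1!\cdots K_L!}.\tag{1}$$

We measure what the instruments supply by

$$\mathcal I_L=\frac12\sum_{i=L+1}^m\log\{1+h(\mu_i)\},\qquad h(\mu)=\frac{\mu^2}{K(p+\mu)}.\tag{2}$$

The term $\mu^2/(p+\mu)$ is the squared convergence rate of [1], evaluated for each factor separately. The $L$ strongest factors are left out because they are spent on the $L$ unknown magnitudes.

Theorem 1 places a transition at $\mathcal I_L/\mathcal H=1$. Above it, the effect vector can be estimated with vanishing relative error. Below it, for randomly drawn effects, every estimate is asymptotically orthogonal to the truth. Any list of $s$ selected exposures then contains only $o_P(s)$ more causal exposures than a random list.

Strong instruments for the true groups do not prevent this failure. Increasing $\mu_1,\dots,\mu_L$ makes the grouped exposures arbitrarily well instrumented and leaves (2) unchanged.

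### 2.2 Number of factors required

Table 1 evaluates the threshold in four cases. In the last two, $p=K^x$ with $x\ge1$, every factor has strength $K^y$, and $\nu=\min(y-1,\,2y-x-1)>0$.

**Table 1.** Location of the transition.

| Setting | Threshold |
|---|---|
| $m\le L$ | Never reached, at any strength |
| $m=L+1\le p$ | $\log h(\mu_{L+1})=2\mathcal H$ |
| Polynomial strength, $s=K^\vartheta$ with $0<\vartheta<1$ | $m=2(1-\vartheta)s/\nu$ |
| Polynomial strength, $K_l=2K/(2L+1)$ for $l\ge1$ | $m=2K\log(2L+1)/(\nu\log K)$ |

In each of the last three rows, exceeding the threshold by a fixed factor gives exact recovery. The third row needs fewer factors than causal exposures once $\nu>2(1-\vartheta)$, so it goes below the rank condition of [5, 6]. In the fourth row, most exposures are causal, yet only a fraction $O(1/\log K)$ of the $K$ directions needs any instrument.

### 2.3 Recovery in polynomial time

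The estimator that attains the threshold searches over groupings. Theorem 2 shows that the smallest possible number of factors, $L+1$, is also enough for a polynomial-time algorithm, provided that $\log h(\mu_{L+1})\ge CK^{2L}$. The magnitudes need not be known, rational or generic.

## 3 Discussion

In the factor model, signal-groups can be identified even though almost no combination of exposures has an instrument. What matters is whether the information left after estimating the magnitudes exceeds the entropy of the grouping.

The results have several limitations. First, effects within a group are exactly tied, as in the theorem of [1]. Our estimators exploit these ties to high precision, and we do not treat approximate ties.

Second, the theory requires $K\to\infty$, exactly low rank, Gaussian loadings and well-conditioned error covariances. It does not contain the fixed-$K$ theorem of [1] and gives no finite-sample verdict on its application. We do not determine the threshold when $m$ is comparable to $\mathcal H$.

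Third, Theorem 1 takes the effects to be unrelated to the loadings, whereas real groups may follow clusters of correlated traits. Proposition 1 allows arbitrary dependence under a stronger condition. We have not shown that this condition is necessary.

Fourth, the strength required by Theorem 2 is far beyond any genetic study. Whether MVMR-PACS, or any polynomial-time method, can reach the threshold of Theorem 1 remains open.

## 4 Methods

### 4.1 Model and identification

We use the two-sample summary-data model of [1]. The $p\times K$ matrix $\Pi$ has rows $\gamma_j^T$, and $W=\operatorname{diag}(\sigma_{Yj}^{-2})$. Limits are taken as $K\to\infty$, and anything not declared fixed may depend on $K$. In particular, $p$ may be bounded or may grow at any rate. We write $|\cdot|$ for Euclidean norm or cardinality and $\sigma_i(\cdot)$ for the $i$th largest singular value.

**Assumption 1 (summary data).** Given $\Pi$ and $\beta$, the observations $\hat\gamma_j\sim N(\gamma_j,\Sigma_{Xj})$ and $\hat\Gamma_j\sim N(\gamma_j^T\beta,\sigma_{Yj}^2)$, $j\le p$, are mutually independent. The variances are known. The eigenvalues of $\Sigma_{Xj}/\sigma_{Yj}^2$ lie in $[1/c_0,c_0]$ for a fixed $c_0\ge1$.

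**Assumption 2 (genetic factors).** For some $m\le\min(p,K)$ and $\mu_1\ge\dots\ge\mu_m>0$,

$$W^{1/2}\Pi=(pK)^{-1/2}FD\Lambda,\qquad D=\operatorname{diag}(\sqrt{\mu_1},\dots,\sqrt{\mu_m}).$$

The unobserved matrices $F\in\mathbb R^{p\times m}$ and $\Lambda\in\mathbb R^{m\times K}$ have independent standard normal entries.

By Lemma S1, replacing the $\mu_i$ in (2) by the nonzero eigenvalues of $\Pi^TW\Pi$ changes $\mathcal I_L$ by only $O_P(m)$.

### 4.2 Signal-groups

A *labeling* is a vector $z\in\{0,\pm1,\dots,\pm L\}^K$. It determines the subspace

$$S_z=\big\{(\operatorname{sign}(z_k)\,x_{|z_k|})_{k\le K}:\ x_1,\dots,x_L\in\mathbb R,\ x_0=0\big\}.$$

Let $\mathcal H(z)$ be (1) evaluated at the group sizes of $z$.

**Assumption 3 (signal-groups).** Fix $L\ge1$, $c_1>0$, and disjoint compact intervals $\mathcal A_1,\dots,\mathcal A_L\subset(0,\infty)$ of positive length. The sizes satisfy $s\to\infty$ and $K_l\ge c_1s$ for $l\ge1$. For a scale $a\in[s^{-1/2},1]$,

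$$\beta_k=a\operatorname{sign}(z_k^*)\,\alpha_{|z_k^*|},$$

where $z^*$ has group sizes $K_1,\dots,K_L$, $\alpha_0=0$ and $\alpha_l\in\mathcal A_l$.

The range of $a$ covers both effects of constant size and effect vectors of constant norm. The *uniform prior* draws $z^*$ and $(\alpha_1,\dots,\alpha_L)$ uniformly, independently of each other and of $\Pi$.

As in [1], let $\mathcal B(b)$ record which of the numbers $b_k$, $b_k-b_{k'}$ and $b_k+b_{k'}$ are nonzero. Exact recovery means finding $\mathcal B(\beta)$.

### 4.3 Search estimator

The estimator $\hat\beta$ uses $L$, $m$ and the known variances.

1. **Thin the exposure data** [15]. Add independent $N(0,c_0I-\Sigma_{Xj}/\sigma_{Yj}^2)$ noise to $\hat\gamma_j/\sigma_{Yj}$. Then add and subtract a further $N(0,c_0I)$ vector. This gives $X_1=W^{1/2}\Pi+E_1$ and $X_2=W^{1/2}\Pi+E_2$, where all entries of $E_1,E_2$ are independent $N(0,\sigma_0^2)$ and $\sigma_0^2=2c_0$.

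2. **Compress.** Let the columns of $U$ be the leading $m$ eigenvectors of $X_1X_1^T$, in order. Put $A=U^TX_2$ and $y=U^TW^{1/2}\hat\Gamma$.

3. **Set a budget.** With $q=m+\log K$, put
$$\hat{\mathcal I}_L=\frac12\sum_{i>L}\log\{1+\sigma_i(A)^2/K\},\qquad \hat{\mathcal H}=\hat{\mathcal I}_L-(q\hat{\mathcal I}_L)^{1/2}.$$

4. **Search.** Minimize $|y-Ab|^2-m\sigma_0^2|b|^2$ over the union of the $S_z$ with $\mathcal H(z)\le\hat{\mathcal H}$. Return zero if there is no minimizer.

The loss in step 4 is the debiased loss of [1, 2], applied to the compressed data.

### 4.4 Lattice estimator

Keep the first $L+1$ rows of $A$ and $y$, and put $R=(AA^T)^{-1/2}A$ and $u=(AA^T)^{-1/2}y$. Let $M=2^{C_*K^{2L}}$, where $C_*$ is a large fixed integer. The inputs $\tilde R,\tilde u$ are $R,u$ rounded to $O(\log M)$ bits, with error at most $M^{-2}/2$ in norm.

1. For each $L$-subset $J$ of the exposures, let $c_J$ be the integer nearest to $M\det[\tilde u,\tilde R^J]$. Here $\tilde R^J$ consists of the columns indexed by $J$.

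2. Apply the LLL algorithm [16] to the lattice $\{(x,\sum_Jc_Jx_J):x\in\mathbb Z^N\}$, where $N=\binom KL$. Let $x$ be the first $N$ coordinates of the first reduced basis vector.

3. Regard $x$ as an element of the exterior power $\bigwedge^L\mathbb R^K$. Compute $\mathcal E_x=\{w\in\mathbb R^K:w\wedge x=0\}$, and let $\check\beta$ minimize $|\tilde u-\tilde Rb|$ over $b\in\mathcal E_x$.

4. Declare each of $\check\beta_k$ and $\check\beta_k\pm\check\beta_{k'}$ to be zero if its absolute value is below $1/K$.

### 4.5 Theoretical analysis

**Theorem 1 (all-or-nothing threshold).** *Suppose that Assumptions 1–3 hold and $m=o(\mathcal H)$. Fix $\epsilon>0$.*

*(a) If $\mathcal I_L\ge(1+\epsilon)\mathcal H$, then $|\hat\beta-\beta|/|\beta|\to0$ in probability. If also $m(\log\log K)^2=o(\mathcal H)$, then $P\{\mathcal B(\hat\beta)=\mathcal B(\beta)\}\to1$. Both limits are uniform over nonrandom $\beta$ satisfying Assumption 3.*

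*(b) Suppose that $\mathcal I_L\le(1-\epsilon)\mathcal H$ and that $\beta$, with support $S$, has the uniform prior. Then every nonzero estimator $\tilde\beta$ and every nonempty selected set $\tilde S$ satisfy*

$$\frac{\tilde\beta^T\beta}{|\tilde\beta||\beta|}\xrightarrow{P}0,\qquad \frac{|\tilde S\cap S|-|\tilde S|s/K}{(s|\tilde S|)^{1/2}}\xrightarrow{P}0.$$

*Every procedure finds $\mathcal B(\beta)$ with probability tending to zero. The procedures may be randomized and may know the prior and the strengths.*

Under exact recovery, any estimator refitted on the selected groups equals its oracle version with probability tending to one.

Part (b) can hold however strong the oracle's instruments are. Let $G$ be the $L\times K$ matrix of signed group indicators, and let $m\ge L$. Then

$$\sigma_L(W^{1/2}\Pi G^T)\ge\{\mu_L/(pK)\}^{1/2}\,\sigma_m(F)\,\sigma_L(\Lambda_{[L]}G^T),$$

where the subscript $[i]$ keeps the first $i$ rows. The random factors are almost surely positive, and $\mu_L$ does not enter (2).

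**Proposition 1 (groups that depend on the design).** *Suppose that Assumptions 1–3 hold, $m=o(\mathcal H)$ and $\mathcal I_{2L-1}\ge(2+\epsilon)\mathcal H$ for a fixed $\epsilon>0$. Use the budget $\hat{\mathcal H}=\frac12\{\hat{\mathcal I}_{2L-1}-(q\hat{\mathcal I}_{2L-1})^{1/2}\}$. Then both conclusions of Theorem 1(a) hold, the second under the same extra condition, even if $\beta$ is an arbitrary measurable function of $\Pi$.*

**Theorem 2 (polynomial time).** *Suppose that Assumptions 1–3 hold and $m\ge L+1$. If $C_*$ is large enough and $h(\mu_{L+1})\ge M^5$, the lattice estimator returns $\mathcal B(\beta)$ with probability tending to one, uniformly over nonrandom $\beta$. Given its rounded inputs, it runs in time polynomial in $K$.*

The proofs are in the Supplement.

---

# Supplement: Proofs

## S1 Preliminaries

We write $\Pi$ for $W^{1/2}\Pi$. Constants $c,C>0$ depend only on fixed quantities and may change between occurrences. We take $K$ large, and "w.h.p." means with probability tending to one, uniformly in $\beta$. Let $\Delta>0$ be the least distance between two of the sets $\{0\},\pm\mathcal A_1,\dots,\pm\mathcal A_L$. Let $d(\cdot,\cdot)$ denote Hamming distance.

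From $(K/s)^s\le\binom Ks\le(eK/s)^s$, and by counting the possible vectors of group sizes,

$$s\log(2K/s)\le\mathcal H\le Cs\log(2K/s),\qquad \sum_ze^{-\mathcal H(z)}\le(K+1)^L.\tag{S1}$$

Hence $s\le C\mathcal H$ and $\log K=o(\mathcal H)$.

We also use the following bound [17]. If $Z$ is an $n\times k$ standard Gaussian matrix, then with probability at least $1-2e^{-t^2/2}$,

$$\big||Zw|-\sqrt n\big|\le\sqrt k+t\quad\text{for all unit }w.\tag{S2}$$

Let $\lambda_1\ge\dots\ge\lambda_m$ be the nonzero eigenvalues of $\Pi^T\Pi$.

**Lemma S1.** $\sum_{i\le m}\big|\log\{1+h(\lambda_i)\}-\log\{1+h(\mu_i)\}\big|=O_P(m)$.

*Proof.* The map $\log\mu\mapsto\log\{1+h(\mu)\}$ is 2-Lipschitz, so it suffices to bound $\sum|\log(\lambda_i/\mu_i)|$. We have $\lambda_i\le\kappa\mu_i$, where $\kappa=\max\{1,\|F\|^2\|\Lambda\|^2/(pK)\}=O_P(1)$. Therefore

$$\sum_i|\log(\lambda_i/\mu_i)|\le2m\log\kappa-\sum_i\log(\lambda_i/\mu_i).$$

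The last sum equals $\log\det(F^TF/p)+\log\det(\Lambda\Lambda^T/K)$. By Bartlett's decomposition, the first log-determinant is distributed as $\sum_{i=0}^{m-1}\log(\chi^2_{p-i}/p)$. This is $O_P(m)$, because $E|\log(\chi_k^2/k)|\le C$ and $p!/(p-m)!\ge(p/e)^m$. The same argument applies to the second. ∎

**Lemma S2.** *W.h.p., $1+\sigma_i(A_{[i]})^2/K\ge c\{1+h(\lambda_i)\}$ for all $i\le m$. Consequently $\hat{\mathcal I}_l\ge\mathcal I_l-O_P(m)$ for each fixed $l$.*

*Proof.* Put $n_0=\sqrt{pK}+K$, and let $P_\Pi$ project onto the column space of $\Pi$. By (S2), w.h.p.

$$\|E_1^TE_1-p\sigma_0^2I\|\le Cn_0,\qquad\|P_\Pi E_1\|\le C\sqrt K,\qquad\|U^TE_2\|\le C\sqrt K.$$

Expanding $|X_1w|^2$ gives, for all unit $w$,

$$\tfrac12|\Pi w|^2-C_1n_0\le|X_1w|^2-p\sigma_0^2\le\tfrac32|\Pi w|^2+C_1n_0.\tag{S3}$$

Let $h_0$ be a large constant. The claim is trivial when $h(\lambda_i)<h_0$. Otherwise $\lambda_i\ge h_0K$ and $\lambda_i\ge\sqrt{h_0pK}$, so $\lambda_i\ge16C_1n_0$.

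The left side of (S3) and the Courant–Fischer theorem give $\sigma_i(X_1)^2-p\sigma_0^2\ge\lambda_i/2-C_1n_0$. Let $w$ be a unit vector in the span of the leading $i$ right singular vectors of $X_1$. The right side of (S3) then gives $|\Pi w|^2\ge\lambda_i/4$. Since $X_1w$ lies in the span of the first $i$ columns of $U$,

$$|(U^T\Pi)_{[i]}w|\ge\frac{\langle X_1w,\Pi w\rangle}{|X_1w|}\ge\frac{|\Pi w|^2-C\sqrt K|\Pi w|}{C(p+|\Pi w|^2)^{1/2}}\ge c\{Kh(\lambda_i)\}^{1/2}.$$

For large $h_0$, adding $U^TE_2$ removes at most half of this bound. The first claim follows from Courant–Fischer. The second follows from $\sigma_i(A)\ge\sigma_i(A_{[i]})$ and Lemma S1. ∎

**Lemma S3.** *Let $V\subset\mathbb R^K$ be a fixed subspace of dimension at most $k$, where $k\le\min(m,2L)$. Conditionally on the singular values of $A$, for every $t\ge1$,*

$$P\big(|A\delta|^2<mt|\delta|^2\text{ for some }\delta\in V\big)\le k(Ct)^{m/2}e^{-\hat{\mathcal I}_{k-1}}+(2L+1)^{-3K}.$$

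*Proof.* For orthogonal $O$, the pair $(X_1O,X_2O)$ has the law of $(X_1,X_2)$, and $U$ depends only on $X_1X_1^T$. Thus $AO$ has the law of $A$. We may therefore take $A=[\Sigma,0]$ with $\Sigma=\operatorname{diag}\{\sigma_i(A)\}$, and take $V$ to be the column space of a $K\times k$ standard Gaussian matrix $Z$.

By (S2), $\|Z\|^2\le C_2K$ except with probability $(2L+1)^{-3K}$, for a large constant $C_2$. When this bound holds, the event in question implies $\sigma_k(\Sigma Z_{[m]})^2\le C_2Kmt$. As in [18], some column of $\Sigma Z_{[m]}$ then has squared distance at most $v=kC_2Kmt$ from the span of the others.

Condition on the other columns, and let $P_0$ project onto their span. The squared distance is $g^T\Sigma(I-P_0)\Sigma g$ with $g$ standard normal. Since $P_0$ has rank at most $k-1$, the $i$th eigenvalue of this form is at least $\sigma_{i+k-1}(A)^2$. Chernoff's bound with parameter $m/(2v)$ shows that the probability for one column is at most

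$$e^{m/2}\prod_{i\ge k}\Big\{1+\frac{\sigma_i(A)^2}{kC_2Kt}\Big\}^{-1/2}\le(ekC_2t)^{m/2}e^{-\hat{\mathcal I}_{k-1}}.$$

Sum over the $k$ columns. ∎

## S2 Recovery above the threshold

### Proof of Theorem 1(a)

Since $q=o(\mathcal H)$, Lemma S2 gives $\hat{\mathcal I}_L\ge(1+\epsilon/2)\mathcal H$ w.h.p. On this event $\hat{\mathcal H}\ge\mathcal H$, so $\beta$ belongs to the search set. Put $T=\hat{\mathcal I}_L/m$ and $t=e^{\sqrt T}$. Both tend to infinity in probability.

*Curvature.* Let $V_z=S_z+\mathbb R\beta$. By (S1), at most $(K+1)^Le^{\hat{\mathcal H}}$ labelings are searched. Apply Lemma S3 with $k=L+1$ to each, noting that $\frac m2\log t\le\frac12(q\hat{\mathcal I}_L)^{1/2}$. The total conditional failure probability is at most

$$\exp\{Cq-\tfrac12(q\hat{\mathcal I}_L)^{1/2}\}+(2L+1)^{-K}=o(1).$$

Hence w.h.p.

$$|A\delta|^2\ge mt|\delta|^2\quad\text{for every searched }z\text{ and every }\delta\in V_z.\tag{S4}$$

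The loss is then strictly convex on each searched subspace, so a minimizer exists.

*Noise.* Let $\xi=y-A\beta$ and $\omega^2=1+\sigma_0^2|\beta|^2$. Assumption 3 gives $\omega^2\le C|\beta|^2\le Ca^2s$. Given $(\Pi,X_1)$, the vector $\xi$ is $N(0,\omega^2I_m)$. It is jointly Gaussian and uncorrelated with

$$\tilde A=A+\sigma_0^2\omega^{-2}\xi\beta^T,$$

and so is independent of $\tilde A$. This orthogonalization is the one used in [19].

Let $\chi_z$ be the length of the projection of $\xi/\omega$ onto $\tilde AV_z$. Then $Ee^{\chi_z^2/4}\le2^{(L+1)/2}$. At most $(2LK)^n$ labelings lie at Hamming distance $n$ from $z^*$. Union bounds using this count and (S1) give, w.h.p. and for all labelings $z$,

$$\chi_z^2\le C\log K+C\min\{\mathcal H(z),\,d(z,z^*)\log K\}.\tag{S5}$$

*Error bound.* Put $\delta=\hat\beta-\beta$ and $\Xi=|\xi|^2/\omega^2\sim\chi_m^2$. Comparing the losses at $\hat\beta$ and $\beta$ gives

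$$|A\delta|^2-m\sigma_0^2|\delta|^2\le2\xi^T\tilde A\delta+2\sigma_0^2(m-\Xi)\beta^T\delta.\tag{S6}$$

W.h.p. we have $2\sigma_0^2\le t$, $\sigma_0^2\Xi\le mt$ and $\sigma_0|m-\Xi|\le\sqrt{mt}$. By (S4) and $\sigma_0|\beta|\le\omega$,

$$|\tilde A\delta|\le|A\delta|+\sigma_0\sqrt\Xi\,|\delta|\le2|A\delta|,\qquad|\sigma_0^2(m-\Xi)\beta^T\delta|\le\omega|A\delta|.$$

For any $z$ with $\hat\beta\in S_z$, (S6) now yields $\frac12|A\delta|^2\le\omega(4\chi_z+2)|A\delta|$. Therefore

$$|\delta|^2\le\frac{C\omega^2(1+\chi_z^2)}{mt}.\tag{S7}$$

For the selected labeling, (S5) gives $\chi_z^2\le C\hat{\mathcal I}_L$. Thus $|\delta|^2/|\beta|^2\le CTe^{-\sqrt T}\to0$.

*Exact recovery.* Each true group contains a coordinate with $|\delta_k|\le|\delta|/\sqrt{c_1s}=o_P(a)$. So w.h.p., for each $l$, some magnitude $\hat\alpha_l$ of $\hat\beta$ lies within $a\Delta/4$ of $a\alpha_l$. These $L$ numbers are distinct and positive, so they exhaust the nonzero magnitudes of $\hat\beta$.

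Define $z'_k=\pm l$ when $\hat\beta_k=\pm\hat\alpha_l$, and $z'_k=0$ when $\hat\beta_k=0$. Put $n=d(z',z^*)$. Each disagreement has $|\delta_k|\ge a\Delta/2$. Applying (S5) and (S7) to $z'$ gives

$$n\le C(1+n)\frac{s\log K}{mt}\le C(1+n)\,Te^{-\sqrt T}\log K.$$

Under the additional condition, $T/(\log\log K)^2\to\infty$, so the coefficient of $1+n$ tends to zero. Hence $n=0$ w.h.p., which gives $\mathcal B(\hat\beta)=\mathcal B(\beta)$. ∎

### Proof of Proposition 1

Lemma S2 again puts $z^*$ in the search set w.h.p. Define $T$ and $t$ using $\hat{\mathcal I}_{2L-1}$. Apply Lemma S3 with $k=2L$ to $S_z+S_{z'}$ for all pairs of searched labelings. There are at most $(K+1)^{2L}e^{2\hat{\mathcal H}}$ pairs, so the same union bound proves (S4) simultaneously for every $\beta$ in the search set. The noise bounds hold conditionally on $\Pi$, where $\beta$ is fixed. The rest of the proof is unchanged. ∎

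## S3 Impossibility below the threshold

If $m<L$, add factors of strength zero so that $m=L$. Nothing in this section requires $\mu_i>0$ or $m\le p$.

Put $\theta=\beta/(a\sqrt s)$, and let $\pi$ be its prior. Then $c\le|\theta|\le C$ and $\max_k|\theta_k|\le C/\sqrt s$. Two points in the support of $\pi$, with labelings $z$ and $z'$, satisfy

$$|\theta-\theta'|^2\ge\Delta^2d(z,z')/s.\tag{S8}$$

Let $\psi(\theta)$ denote either $\theta/|\theta|$ or $s^{-1/2}\{\mathbf 1_S-(s/K)\mathbf 1\}$. Both have norm at most one.

Set $\tau_i=\{1+h(\mu_i)\}^{-1/2}$, so that $\prod_{i>L}\tau_i^{-1}=e^{\mathcal I_L}$. In the *reference experiment* $Q$, we draw $\theta\sim\pi$. We then observe an independent $m\times K$ standard Gaussian matrix $\Lambda'$ and

$$u_i=(\Lambda'\theta)_i+\tau_i\zeta_i,\qquad i\le m,$$

where the $\zeta_i$ are independent standard normals.

**Lemma S4.** *Under the conditions of Theorem 1(b), for each $\rho\in(0,1)$ there is $c>0$ such that every randomized unit-vector statistic $x$ of $(\Lambda',u)$ satisfies $Q\{\langle x,\psi(\theta)\rangle\ge\rho\}\le e^{-c\mathcal H}$.*

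*Proof.* Let $\theta^1,\dots,\theta^k$ be independent posterior draws, with $k=\lceil2/\rho^2\rceil$. If $\langle x,\psi(\theta^j)\rangle\ge\rho$ for all $j$, then $|\sum_j\psi(\theta^j)|^2\ge k^2\rho^2$. Some pair then has inner product at least $\rho'=\rho^2/2$. By Jensen's inequality,

$$Q\{\langle x,\psi(\theta)\rangle\ge\rho\}^k\le k^2\,Q\{\langle\psi(\theta^1),\psi(\theta^2)\rangle\ge\rho'\}=k^2E_Q(Z'/Z).\tag{S9}$$

Here, with $\phi$ the standard normal density,

$$\ell(\theta')=\prod_i\tau_i^{-1}\phi\Big(\frac{u_i-(\Lambda'\theta')_i}{\tau_i}\Big),\qquad Z=\int\ell\,d\pi,\qquad Z'=\int_{\mathcal C}\ell\,d\pi,$$

and $\mathcal C=\{\theta':\langle\psi(\theta),\psi(\theta')\rangle\ge\rho'\}$.

*Prior mass of $\mathcal C$.* Let $n$ be the size of the intersection of the two supports. For the first choice of $\psi$, the inner product is conditionally a sum of $n$ independent signs with coefficients at most $C/s$. For the second choice, it equals $n/s-s/K$. Hoeffding's inequality, for independent signs or for sampling without replacement, gives $\pi(\mathcal C)\le e^{-cs}$.

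In both cases, membership in $\mathcal C$ also requires $n\ge cs$, which has probability at most $2^s(s/K)^{cs}$. Use this bound when $K/s$ exceeds a large constant, and the first bound otherwise. By (S1), $\pi(\mathcal C)\le e^{-c\mathcal H}$.

*Numerator.* For fixed $\theta$ and $\theta'$,

$$E_Q\{\ell(\theta')\mid\theta\}=\prod_i\big\{2\pi(2\tau_i^2+|\theta-\theta'|^2)\big\}^{-1/2},\tag{S10}$$

where $2\pi$ is the usual constant. By (S8), points within $\eta$ of $\theta$ have labelings within Hamming distance $n_1=\eta^2s/\Delta^2$ of $z^*$. There are at most $(2LeK/n_1)^{n_1}$ such labelings. By (S1), we can fix $\eta>0$ so that this number is at most $e^{\epsilon\mathcal H/2}$. We split $Z'$ into three parts.

- Points with $|\theta'-\theta|\ge\eta$ contribute at most $\eta^{-m}e^{-c\mathcal H}$ in expectation, by (S10).

- Nearer points with $z'\ne z^*$ have $|\theta-\theta'|^2\ge\Delta^2/s$. Use this bound in the first $L$ factors of (S10), and bound the other factors by $\tau_i^{-1}$. Each labeling has prior mass $e^{-\mathcal H}$, so the expected contribution is at most $(Cs)^{L/2}e^{\epsilon\mathcal H/2-\mathcal H+\mathcal I_L}\le e^{-\epsilon\mathcal H/3}$.

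- For $z'=z^*$, write $\Lambda'_{[L]}\theta'=Y\alpha'$. The $L\times L$ matrix $Y$ has independent entries, distributed as $N(0,K_l/s)$ in column $l$. Integrating the first $L$ factors of $\ell$ over $\alpha'\in\mathbb R^L$ bounds this contribution by $Ce^{\mathcal I_L-\mathcal H}/|\det Y|$. Bartlett's decomposition gives $E|\det Y|^{-1/2}\le C$.

Since $m=o(\mathcal H)$, Markov's inequality gives $Q(Z'>e^{-c_2\mathcal H})\le e^{-c_2\mathcal H}$ for some $c_2>0$.

*Denominator.* The quantity $Z$ is the density of $u$ given $\Lambda'$. Given $\theta$, the coordinates of $u$ are independent centered normals with bounded variances. So $Q(|u|^2>C\mathcal H)\le e^{-\mathcal H}$. The ball $\{|u|^2\le C\mathcal H\}$ has volume at most $(C\mathcal H/m)^{m/2}=e^{o(\mathcal H)}$. Hence

$$Q(Z<e^{-c_2\mathcal H/2})\le e^{-\mathcal H}+e^{-c_2\mathcal H/2+o(\mathcal H)}.$$

As $Z'\le Z$, we conclude that $E_Q(Z'/Z)\le e^{-c\mathcal H}$. Now apply (S9). ∎

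We next transfer this bound to MVMR. By Assumption 1, the standardized data can be simulated from data whose rows have error covariance $c_0^{-1}I_{K+1}$. It therefore suffices to treat the latter. Multiply these data by $\sqrt{c_0}$ and integrate out $F$. Given $(\theta,\Lambda)$, the $p$ rows are independent $N(0,\Omega)$, where

$$\Omega=I+B^TB,\qquad B=\{c_0/(pK)\}^{1/2}D\,[\Lambda,\ a\sqrt s\,\Lambda\theta].$$

Extend this true law $P$ by setting $u=\Lambda\theta$ and $\Lambda'=\Lambda+(\tau_i\zeta_i)_{i\le m}\,\theta^T/|\theta|$, with fresh standard normals $\zeta_i$. Extend $Q$ by drawing $p$ independent rows from $N(0,\Omega')$, where

$$\Omega'=I+B'^TB',\qquad B'=\{c_0/(pK)\}^{1/2}D\,[\Lambda',\ a\sqrt s\,u].$$

Both are now laws of $(\theta,\Lambda',u,\text{data})$. Under $Q$, the data are a randomized function of $(\Lambda',u)$.

**Lemma S5.** $\mathrm{KL}(P\|Q)\le Cm$.

*Proof.* We use the chain rule. The law of $\theta$ is the same under $P$ and $Q$.

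*The pair $(\Lambda',u)$ given $\theta$.* Under both laws, the restriction of $\Lambda'$ to $\theta^\perp$ is standard Gaussian and is independent of the $m$ independent pairs

$$\Big(\frac{(\Lambda'\theta)_i}{|\theta|},\ \frac{u_i-(\Lambda'\theta)_i}{\tau_i}\Big).$$

Under $Q$ each pair is standard normal. Under $P$ it equals $(g_i+\tau_i\zeta_i,-|\theta|\zeta_i)$, where $g_i=(\Lambda\theta)_i/|\theta|$. Its divergence is $\frac12(\tau_i^2+|\theta|^2-1-\log|\theta|^2)\le C$. This step contributes at most $Cm$.

*The data given $(\theta,\Lambda',u)$.* Under $P$ these variables determine $\Lambda$, and $B'=B+wv^T$, where

$$v=(\theta^T/|\theta|,\,0)^T,\qquad w_i=\{c_0\mu_i/(pK)\}^{1/2}\tau_i\zeta_i.$$

Thus $\Omega'-\Omega=B^Twv^T+vw^TB'$. The divergence for one row is at most the symmetrized divergence, which is

$$\tfrac12\|\Omega^{-1/2}(\Omega'-\Omega)\Omega'^{-1/2}\|_F^2\le\tfrac12\big(|\Omega^{-1/2}B^Tw|+|\Omega'^{-1/2}B'^Tw|\big)^2.$$

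For every vector $f$, we have $|\Omega^{-1/2}B^Tf|\le\min(|f|,|B^Tf|)$, and likewise with primes. Write $w=w_++w_-$, where $w_+$ keeps the coordinates with $\mu_i>p$. Since $B'^Tw_-=B^Tw_-+|w_-|^2v$, the divergence for all $p$ rows is at most

$$Cp\big(|w_+|^2+|B^Tw_-|^2+|w_-|^4\big).$$

Under $P$, the $w_i$ are independent, centered and independent of $B$. Row $i$ of $B$ has expected squared norm at most $C\mu_i/p$, because $|\beta|^2\le CK$. Also $h(\mu)\ge\mu/(2K)$ for $\mu>p$, while $h(\mu)\ge\mu^2/(2pK)$ for $\mu\le p$. Using $\tau_i^2h(\mu_i)\le1$, we obtain

$$pE|w_+|^2\le C\sum_{\mu_i>p}\frac{\mu_i\tau_i^2}{K}\le Cm,\qquad pE|B^Tw_-|^2\le C\sum_{\mu_i\le p}\frac{\mu_i^2\tau_i^2}{pK}\le Cm,$$

$$pE|w_-|^4\le Cm\sum_{\mu_i\le p}\frac{\mu_i^2\tau_i^4}{pK^2}\le\frac{Cm^2}{K}\le Cm.\qquad∎$$

### Proof of Theorem 1(b)

Let $x$ be any unit-vector statistic of the data, and let $\mathcal D=\{\langle x,\psi(\theta)\rangle\ge\rho\}$. The data-processing inequality for the indicator of $\mathcal D$, together with Lemmas S4 and S5, gives

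$$P(\mathcal D)\le\frac{\mathrm{KL}(P\|Q)+\log2}{\log\{1/Q(\mathcal D)\}}\le\frac{Cm}{\mathcal H}\to0.$$

Taking $x=\pm\tilde\beta/|\tilde\beta|$ and $x=\pm\mathbf 1_{\tilde S}/|\tilde S|^{1/2}$, with the two choices of $\psi$, proves the two limits.

Finally, $\mathcal B(\beta)$ determines the signed indicator of each group up to an overall sign. Its normalized version has absolute inner product at least $c$ with $\theta/|\theta|$. The first limit therefore forces the probability of finding $\mathcal B(\beta)$ to zero. ∎

## S4 Lattice estimator

We use the guarantee of [16]. For an integer lattice of rank $N$, the LLL algorithm runs in polynomial time and returns a nonzero vector at most $2^{(N-1)/2}$ times as long as the shortest one. The union bound over short vectors below follows Frieze [10].

Put $k=L+1$. Let $\mathbf R\in\bigwedge^k\mathbb R^K$ be the exterior product of the rows of $R$, so that

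$$\langle\mathbf R,w_1\wedge\dots\wedge w_k\rangle=\det[Rw_1,\dots,Rw_k].$$

**Lemma S6.** *For fixed $f\in\bigwedge^k\mathbb R^K$ and $\eta>0$,*

$$P\{|\langle\mathbf R,f\rangle|<(\eta/\sqrt K)^k|f|\}\le k\sqrt K\,\eta.$$

*Proof.* By the rotation invariance shown in Lemma S3, $R$ is a uniformly distributed orthonormal frame. So $\mathbf R$ has the law of the normalized exterior product of independent standard Gaussian vectors $g_1,\dots,g_k$. By Hadamard's inequality, $|\langle\mathbf R,f\rangle|\ge|f(o_1,\dots,o_k)|$, where $o_i=g_i/|g_i|$ and $f$ is viewed as a multilinear form.

For any tensor $T$ on $\mathbb R^K$, the leading singular vector $v$ of its first unfolding satisfies $\|T(o,\cdot)\|_F\ge K^{-1/2}\|T\|_F|\langle o,v\rangle|$. For $o$ uniform on the sphere, $P(|\langle o,v\rangle|<\eta)\le\sqrt K\eta$. Apply these two facts to the $k$ arguments in turn, starting from $\|f\|_F\ge|f|$. ∎

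### Proof of Theorem 2

The constants $C$ below do not depend on $C_*$. Note that $K\le N\le K^L$.

*Accuracy of the inputs.* Lemmas S1 and S2 give $\sigma_k(A_{[k]})\ge M^{5/2}e^{-O_P(K)}$. The first $k$ coordinates of $y-A\beta$ have norm $O_P(\sqrt K)$. Since $K=o(\log M)$, w.h.p. $|\tilde u-R\beta|\le M^{-2}$. As $|\beta|\le C\sqrt K$, it follows that

$$|c_J-M\langle\mathbf R,\beta\wedge e_J\rangle|\le1\quad\text{for all }J,\tag{S11}$$

where $(e_J)$ is the standard basis of $\bigwedge^L\mathbb R^K$.

*A short lattice vector.* Let $x^*$ be the exterior product of the $L$ signed group indicators. Their supports are disjoint, so $x^*$ is nonzero and has entries in $\{0,\pm1\}$. Since $\beta$ lies in their span, $\beta\wedge x^*=0$ whatever the magnitudes are. By (S11), the lattice vector corresponding to $x^*$ has length at most $2N$.

Put $r=2^{N/2}\cdot2N$. By the LLL guarantee and (S11), the output $x\ne0$ satisfies

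$$|x|\le r,\qquad|\langle\mathbf R,\beta\wedge x\rangle|\le2\sqrt N\,r/M.\tag{S12}$$

*Bounds for all short vectors.* Every nonzero $x$ has $\dim\mathcal E_x\le L$. To see this, extend a basis of $\mathcal E_x$ to a basis of $\mathbb R^K$. Every basis $L$-vector that occurs in $x$ must then contain all the basis vectors of $\mathcal E_x$.

For each integer $x$ with $0<|x|\le r$, fix $k$ orthonormal vectors whose span contains $\mathcal E_x$, and let $f_x$ be their exterior product. There are at most $(3r)^N$ such $x$. Apply Lemma S6 to every $\beta\wedge x$ and every $f_x$, with $\eta=(3r)^{-N}/K$. With probability at least $1-2k/\sqrt K$, all such $x$ satisfy

$$|\langle\mathbf R,\beta\wedge x\rangle|\ge2^{-CN^2}|\beta\wedge x|,\qquad|Rw|\ge2^{-CN^2}|w|\quad(w\in\mathcal E_x).\tag{S13}$$

For the second bound, the singular values of $R$ on the chosen span are at most one and have product $|\langle\mathbf R,f_x\rangle|$.

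*The output subspace nearly contains $\beta$.* By (S12) and (S13), $|\beta\wedge x|\le2^{CN^2}/M$. The map $w\mapsto w\wedge x$ has an integer matrix of operator norm at most $r$. The product of its nonzero squared singular values is, up to sign, a coefficient of an integer characteristic polynomial, so it is at least one. Its smallest nonzero singular value is therefore at least $r^{-K}$. The projection $\beta'$ of $\beta$ onto $\mathcal E_x$ thus satisfies

$$|\beta-\beta'|\le r^K|\beta\wedge x|\le2^{CN^2}/M.$$

*Conclusion.* The last display and the input bounds give $|\tilde u-\tilde R\beta'|\le2^{CN^2}/M$. For large $C_*$, the second bound in (S13) holds for $\tilde R$ up to a factor of two. Least squares on $\mathcal E_x$ then gives

$$|\check\beta-\beta|\le2^{CN^2}/M\le K^{-2}.$$

Each nonzero number among $\beta_j$ and $\beta_j\pm\beta_{j'}$ has absolute value at least $a\Delta\ge\Delta/\sqrt K$. Step 4 therefore returns $\mathcal B(\beta)$.

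The algorithm consists of one lattice reduction and rational linear algebra, in dimensions at most $K^{L+1}$ and on inputs of $O(K^{2L})$ bits. For fixed $L$, its running time is polynomial in $K$. ∎
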